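\documentclass[11pt]{article}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\eqdef}{\overset{\text{def}}{=}}

\begin{document}

\title{\bf A Simpler Analysis of the\\ Parallel Stochastic Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
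\maketitle

\begin{abstract}
We give a short proof of the linear convergence theorem of Mutn\'y and Richt\'arik for the parallel stochastic Newton method (PSN), with the same hypotheses, range of parameters and rate. The proof measures the mean step in a norm determined by the sampling. In this norm the constants of the theorem are ordinary smoothness and strong convexity constants, and the result follows from three one-line estimates. The same argument admits a smaller aggregation parameter, for which the parallel guarantee is never worse than the serial one.
\end{abstract}

{\footnotesize \tableofcontents}

\section{Introduction}
This note simplifies the convergence theory of a parallel method for minimizing a smooth strongly convex function. In high dimension a full Newton system is too expensive to solve, and the stochastic Newton method of Qu, Richt\'arik, Tak\'a\v{c} and Fercoq \cite{SDNA} solves only a small random block of it.

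When $c$ processors are available, each can solve a block of its own. Mutn\'y and Richt\'arik \cite{PSN} add the resulting steps and divide the sum by an aggregation parameter $b$. Their main theorem says that, once $b$ reaches an explicit threshold, the serial rate is multiplied by $c/b$. We know of no other proof of this theorem in its full generality. The closest analysis is that of Richt\'arik and Tak\'a\v{c} \cite[Theorem 5.1]{RT} for linear systems, which covers quadratic objectives. Related analyses exist for coordinate descent \cite{Shotgun}, convex feasibility \cite{NRP} and the Kaczmarz method \cite{RKA}.

Another line of work adapts the norm to the sampling. Tu et al.\ \cite[Section 3.2]{Tu} and Necoara and Tak\'a\v{c} \cite{NT} study serial methods in the norm given by the inverse of the mean preconditioner. This is also the splitting norm of Schwarz methods, which Griebel and Oswald \cite{GO} use for random subspace corrections on quadratic problems. We borrow the norm from these works and apply it to PSN.

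\subsection{Contributions}
Our main contribution is a \emph{shorter, self-contained proof} of \cite[Theorem 2]{PSN}. It consists of Lemma~\ref{lem:norm} and Appendix~\ref{app:proof}, and relies on no cited result. The observation behind it is that a single number, the squared length of the mean step in the norm above, controls every term in the analysis. It equals both the first-order gain and the second-order cost of one processor. It also directly bounds the interference between two processors and the optimality gap.

The outline of the proof, an expected decrease followed by a bound on the gap, is classical and is shared with \cite{PSN}. Section~\ref{sec:compare} lists the steps that disappear.

As by-products, we obtain a \emph{lower threshold} for $b$, and a proof of the parameter bounds in \cite[Lemma 5]{PSN} without Schur complements. Neither is needed for the main theorem. Numbered references to \cite{PSN} are to its arXiv version.

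\subsection{Notation}
\paragraph{Vectors and matrices.}
We write $\ip{x,y}=x^\top y$ and $[n]=\{1,\dots,n\}$. The symbols $\preceq$ and $\succ$ refer to the semidefinite order on symmetric matrices. For $\bA\succ0$ we put $\norm{x}_{\bA}^2=\ip{x,\bA x}$.

\paragraph{Sub-matrices.}
For $\emptyset\neq S\subseteq[n]$, the matrix $\bI_{:S}$ collects the columns of the identity $\bI$ indexed by $S$. Following \cite{PSN}, for $\bM\succ0$ we set
\[
(\bM_S)^{-1}\eqdef \bI_{:S}\left(\bI_{:S}^\top\bM\bI_{:S}\right)^{-1}\bI_{:S}^\top .
\]
This is the inverse of the $S\times S$ block of $\bM$, padded with zeros.

\section{Main Assumptions and Samplings}
The three assumptions of this section are the hypotheses of \cite[Theorem 2]{PSN}.

\subsection{Assumptions}
We fix a differentiable function $f:\R^n\to\R$ and matrices $\bM\succ0$ and $\bG\succ0$.

\begin{assumption}[Smoothness]\label{ass:smooth}
For all $x,h\in\R^n$,
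\begin{equation}\label{eq:smooth}
f(x+h)-f(x)\le\ip{\nabla f(x),h}+\tfrac12\norm{h}_{\bM}^2 .
\end{equation}
\end{assumption}

\begin{assumption}[Strong Convexity]\label{ass:convex}
For all $x,h\in\R^n$,
\begin{equation}\label{eq:convex}
f(x+h)-f(x)\ge\ip{\nabla f(x),h}+\tfrac12\norm{h}_{\bG}^2 .
\end{equation}
\end{assumption}

It follows that $\bG\preceq\bM$ and that $f$ has a unique minimizer $x^*$.

\subsection{Samplings}
A \emph{sampling} $\hat S$ is a random subset of $[n]$. It is \emph{proper} if it contains each index with positive probability, and \emph{non-vacuous} if it is almost surely nonempty. We denote by $S_i^k$ the set drawn by processor $i\in[c]$ at iteration $k\geq 0$.

\begin{assumption}[Independence]\label{ass:sample}
The sets $S_i^k$ are independent copies of a proper non-vacuous sampling $\hat S$.
\end{assumption}

\section{The Algorithm}

\subsection{Serial and parallel formulations}
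The serial method of \cite{SDNA} moves from $x$ to $x-(\bM_{\hat S})^{-1}\nabla f(x)$. PSN combines $c$ such steps, all computed at the same point. Starting from a given $x^0\in\R^n$, it iterates
\begin{equation}\label{eq:psn}
x^{k+1}=x^k-\frac1b\sum_{i=1}^c(\bM_{S_i^k})^{-1}\nabla f(x^k).
\end{equation}
Each iterate takes finitely many values, so all expectations below are finite sums.

\subsection{Main convergence result}
The rate is expressed through the matrix $\bH\eqdef\E[(\bM_{\hat S})^{-1}]$ and the constants
\begin{equation}\label{eq:constants}
\sigma_1\eqdef\lambda_{\min}(\bG^{1/2}\bH\bG^{1/2}),\quad
\theta\eqdef\lambda_{\max}(\bG^{1/2}\bH\bG^{1/2}),\quad
\lambda\eqdef\lambda_{\max}(\bG^{-1/2}\bM\bG^{-1/2}).
\end{equation}
Thus $\lambda$ is the least number with $\bM\preceq\lambda\bG$.

\begin{theorem}[Mutn\'y and Richt\'arik \cite{PSN}]\label{thm:main}
Under Assumptions \ref{ass:smooth}--\ref{ass:sample}, if
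\begin{equation}\label{eq:b}
b\ge 1+(c-1)\lambda\theta,
\end{equation}
then for every $k\ge0$ the iteration \eqref{eq:psn} obeys
\begin{equation}\label{eq:rate}
\E\left[f(x^{k+1})-f(x^*)\right]\le(1-\sigma_p)\,\E\left[f(x^k)-f(x^*)\right],
\qquad \sigma_p\eqdef\frac{c\sigma_1}{b}.
\end{equation}
\end{theorem}

The second expression for the rate in \cite{PSN}, namely $c\sigma_1/(1+(c-1)\lambda\theta)$, is the value of $\sigma_p$ when \eqref{eq:b} is an equality.

\section{Complexity Analysis}
We first establish the one lemma used in the proof of Theorem~\ref{thm:main}, which is completed in Appendix~\ref{app:proof}. We then draw further consequences for the parameters.

\subsection{Sampling lemma}

\begin{lemma}\label{lem:norm}
The matrix $\bH$ is positive definite, and $\bB\eqdef\bH^{-1}$ satisfies
\begin{equation}\label{eq:order}
\sigma_1\bB\preceq\bG\preceq\theta\bB,\qquad\text{with }\sigma_1>0 .
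\end{equation}
For any $g\in\R^n$, the random vector $u=(\bM_{\hat S})^{-1}g$ and its mean $v$ satisfy
\begin{equation}\label{eq:moments}
g=\bB v,\qquad \E\norm{u}_{\bM}^2=\ip{g,v}=\norm{v}_{\bB}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $y\ne0$. The number $\ip{y,(\bM_{\hat S})^{-1}y}$ is nonnegative, and it is positive when $\hat S$ meets the support of $y$. By properness this has positive probability, so $\bH\succ0$ and $\sigma_1>0$.

The eigenvalues of $\bG^{-1/2}\bB\bG^{-1/2}=(\bG^{1/2}\bH\bG^{1/2})^{-1}$ lie in $[1/\theta,1/\sigma_1]$. Hence $\bG/\theta\preceq\bB\preceq\bG/\sigma_1$, which is \eqref{eq:order}.

Finally, $v=\bH g$, so $g=\bB v$. The vector $u$ vanishes outside $\hat S$, and $\bM u$ agrees with $g$ on $\hat S$. Therefore $\norm{u}_{\bM}^2=\ip{g,u}$, and taking expectations gives \eqref{eq:moments}.
\end{proof}

These facts are familiar from the serial theory \cite{SDNA,Tu,NT}. By \eqref{eq:order} and $\bM\preceq\lambda\bG$, the function $f$ is $\sigma_1$-strongly convex and $\lambda\theta$-smooth in the norm $\norm{\cdot}_{\bB}$. This explains why $\lambda$ and $\theta$ enter Theorem~\ref{thm:main} only through their product.

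\subsection{Parallelization parameters}
The product $\lambda\theta$ need not be the best smoothness constant in this norm. Define
\[
\omega\eqdef\lambda_{\max}(\bM^{1/2}\bH\bM^{1/2}).
\]

\begin{lemma}\label{lem:parameters}
We have $0<\sigma_1\le\theta\le\omega\le\min\{1,\lambda\theta\}$.
\end{lemma}

\begin{proof}
Inverting as in Lemma~\ref{lem:norm}, we see that $\theta$ and $\omega$ are the least numbers with $\bG\preceq\theta\bB$ and $\bM\preceq\omega\bB$. So $\bG\preceq\bM\preceq\lambda\bG$ gives $\theta\le\omega\le\lambda\theta$. By Jensen's inequality and \eqref{eq:moments}, $\norm{v}_{\bM}^2\le\E\norm{u}_{\bM}^2=\norm{v}_{\bB}^2$. Since $v=\bH g$ ranges over $\R^n$, we get $\omega\le1$. The inequalities $0<\sigma_1\le\theta$ follow from \eqref{eq:order}.
\end{proof}

\begin{proposition}\label{prop:omega}
Theorem~\ref{thm:main} remains true under the weaker condition $b\ge1+(c-1)\omega$. The choice $b=1+(c-1)\omega$ does not depend on $\bG$ and gives $\sigma_p\ge\sigma_1$.
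\end{proposition}

\begin{proof}
Apart from \eqref{eq:b}, the only property of the number $\lambda\theta$ used in Appendix~\ref{app:proof} is $\bM\preceq\lambda\theta\bB$, and $\omega$ shares it. Since $\omega\le1$, the stated choice has $b\le c$.
\end{proof}

For $\bM=\bG$ the two thresholds coincide and correspond to the stepsize in \cite[Theorem 5.1]{RT}. The bound $\omega\le1$ is also known in that setting \cite{RT,Tu}.

\section{Analysis and Comparison with Existing Proofs}

\subsection{Comparison of the arguments}\label{sec:compare}
The proof in \cite[Appendix A]{PSN} takes the square root of $\bH$. With $g=\nabla f(x^k)$, it works with
\[
z=\bH^{1/2}g,\qquad \bX=\bH^{1/2}\bG\bH^{1/2},\qquad \bY=\bH^{1/2}\bM\bH^{1/2}.
\]
Neither the hypotheses nor the constants are stated in these terms, so the estimates must be translated back and forth. Table~\ref{tbl:compare} shows what replaces each step. In the norm $\norm{\cdot}_{\bB}$, all that is asked of $b$ is the linear inequality $\bB+(c-1)\bM\preceq b\bB$.

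\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.8cm}p{6.8cm}p{5.2cm}}
\toprule
& Proof in \cite{PSN} & Present proof\\
\midrule
Auxiliary objects & $\bH^{1/2}$, $z$, $\bX$, $\bY$ & $\bB$ and the mean step $v$\\[3pt]
Interference of two processors & Rewrite through $\bY$, pass to $\lambda\bX$, then identify the spectrum of $\bX$ with that of $\bG^{1/2}\bH\bG^{1/2}$ & Compare two norms of $v$\\[3pt]
Optimality gap & Bound it by $\frac12\norm{g}_{\bG^{-1}}^2$, then convert this to $\ip{z,z}$ & Complete one square in the norm already in use\\
\bottomrule
\end{tabular}
\caption{Where the two proofs differ.}
\label{tbl:compare}
\end{table}

We keep the expansion of the second moment of a sum of independent steps, as in \cite{PSN,RT}, and the classical way of bounding the gap by the gradient \cite{Polyak}. The one step we add is the inversion of $\bH$. The positivity it requires is equivalent to $\sigma_1>0$, which is needed in any case to deduce convergence from \eqref{eq:rate}.

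The argument of \cite{RT} treats the error as the image of the previous error under a random linear map. It bounds the interference through $\bW^2\preceq\lambda_{\max}(\bW)\bW$, where $\bW$ is a mean projection. That linear recursion is specific to quadratic objectives. Our proof needs neither the recursion nor a bound on the square of a matrix.

\begin{remark}
Lemmas 2--4 of \cite{PSN}, which rest on Schur complements, are not invoked in its appendix. They are used for bounds on $\theta$, notably $\theta\le1$ in its Lemma 5. Our Lemma~\ref{lem:parameters} also repairs a step there, in which $(\bM^{-1})_{\hat S}$, the zero-padded block of $\bM^{-1}$, is replaced by $\bM^{-1}$ as an upper bound. For $\bM=\bG=\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$ with $0<\rho<1$ and $|\hat S|=1$, that step would give $1/(1-\rho^2)\le1$.
\end{remark}

\subsection{Diagonal matrix analysis}
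Let $n\ge2$, $\bM=\bI$ and $\bG=\operatorname{diag}(1,\dots,1,\varepsilon)$ with $0<\varepsilon\le1$. Let $\hat S$ be uniform among the sets of size $\tau\geq1$, and put $p=\tau/n$. Then $\bH=p\bI$, $\theta=\omega=p$ and $\lambda=1/\varepsilon$. The best speedups $\sigma_p/\sigma_1$ certified by Theorem~\ref{thm:main} and Proposition~\ref{prop:omega} are, respectively,
\[
\frac{c}{1+(c-1)p/\varepsilon}\qquad\text{and}\qquad\frac{c}{1+(c-1)p}.
\]
For $c\ge2$ the first tends to zero with $\varepsilon$, while the second does not depend on $\varepsilon$.

The same family shows that \eqref{eq:rate} can be an equality. Take $\varepsilon=1$, $f(x)=\frac12\ip{x,x}$ and $b=1+(c-1)p$. One iteration multiplies each coordinate by $1-N/b$, where $N$ counts the processors that select it. This count is binomial, with $\E N=cp$ and $\E N^2=cpb$. Hence $\E(1-N/b)^2=1-cp/b=1-\sigma_p$.

\section{Conclusion}
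We proved the convergence theorem for PSN by comparing both the expected decrease and the optimality gap with the squared length of the mean step. In the norm determined by the sampling, the serial rate is a strong convexity constant and the cost of parallelism is a smoothness constant. Using the best such smoothness constant supplied by $\bM$ lowers the threshold on the aggregation parameter with no change to the proof.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
Condition on $x^k=x$ and let $g=\nabla f(x)$. The steps $u_i=(\bM_{S_i^k})^{-1}g$ are independent with common mean $v$, so $\E\ip{u_i,\bM u_j}=\norm{v}_{\bM}^2$ for $i\neq j$. By \eqref{eq:moments}, then $\bM\preceq\lambda\bG\preceq\lambda\theta\bB$ and \eqref{eq:b},
\[
\E\norm{u_1+\dots+u_c}_{\bM}^2=c\norm{v}_{\bB}^2+c(c-1)\norm{v}_{\bM}^2\le cb\norm{v}_{\bB}^2 .
\]
Since $g=\bB v$, smoothness \eqref{eq:smooth} at $h=-(u_1+\dots+u_c)/b$ now gives
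\[
\E f(x^{k+1})-f(x)\le-\frac cb\norm{v}_{\bB}^2+\frac{cb}{2b^2}\norm{v}_{\bB}^2=-\frac{c}{2b}\norm{v}_{\bB}^2 .
\]
Since $\bG\succeq\sigma_1\bB$, strong convexity \eqref{eq:convex} at $h=x^*-x$ gives
\[
f(x^*)-f(x)\ge\ip{\bB v,h}+\frac{\sigma_1}{2}\norm{h}_{\bB}^2\ge-\frac{1}{2\sigma_1}\norm{v}_{\bB}^2 ,
\]
where the last inequality is $\norm{v+\sigma_1h}_{\bB}^2\ge0$. Comparing the last two displays, we obtain $\E f(x^{k+1})-f(x)\le\sigma_p\,(f(x^*)-f(x))$. Adding $f(x)-f(x^*)$ to both sides and averaging over $x^k$ proves \eqref{eq:rate}. \qed

\end{document}
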